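# An Integral Test for Sharp Adaptive Estimation of Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional of a signal observed in Gaussian white noise of level $\varepsilon$ is to be estimated on a scale of smoothness classes. Klemelä and Tsybakov (2001) found the adaptive risk up to a factor $1+o(1)$. For the loss $|\cdot|^p$, $p>1$, we describe all normalizations that one estimator can attain exactly, without such a factor, while keeping the minimax rate on the smoothest class. The criterion is a bound on an explicit sum, which becomes an integral for regular normalizations. It determines the adaptive risk with relative error $O(1/\log\varepsilon^{-1})$. It also shows that at the relative order $\log\log\varepsilon^{-1}/\log\varepsilon^{-1}$ there is no best normalization, and lower bounds based on two classes are no longer tight.

*Mathematics Subject Classifications:* 62G05, 62G20
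*Key Words:* Adaptive estimation, Exact constants, Gaussian white noise, Integral test, Optimal recovery.
*Short title:* An Integral Test for Adaptation

## 1 Introduction

An adaptive estimator must look for structure at many resolutions, and at each of them it can mistake noise for signal. These mistakes are paid for when the signal is smooth. Making them rare forces a larger risk when the signal is rough. This paper gives the precise terms of this exchange.

We observe
$$dY(u)=f(u)\,du+\varepsilon\,dW(u),\qquad u\in\mathbf R^d,$$
where $W$ is a Brownian sheet, and estimate a linear functional $T(f)$ of order $r$, such as a derivative at a point. For $\nu=(s,L)$ put
$$\mathcal F_\nu=\{f:\rho_s(f)\le L\},\qquad \mathcal R_\nu(T_\varepsilon)=\sup_{f\in\mathcal F_\nu}E_f|T_\varepsilon-T(f)|^p,$$
where $\rho_s$ measures smoothness of order $s\in[s_*,s^*]$ and $L\in[L_*,L^*]$. For known $\nu$ the optimal rate is $\varepsilon^\kappa$, with $\kappa=\kappa(s)=2(s-r)/(2s+d)$. Lepski (1990) and Brown and Low (1996) showed that a logarithm is lost when $s$ is unknown. Lepski and Spokoiny (1997) and Tsybakov (1998) obtained the first exact constants.

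The general result is Theorem 1 of Klemelä and Tsybakov (2001). Write
$$\ell=\log\varepsilon^{-1},\qquad \kappa^*=\kappa(s^*),\qquad \tau(s)=\big(2p(\kappa^*-\kappa(s))\ell\big)^{1/2},$$
and let $\omega_s$ be the value of the optimal recovery problem recalled in Section 2. They construct an estimator whose risk, normalized by
$$\psi^{KT}_\nu=\omega_sL^{1-\kappa}(\varepsilon\tau(s))^\kappa,\tag{1}$$
is at most $1+o(1)$ on $B_q=[s_*,q]\times[L_*,L^*]$ for each $q<s^*$. A lower bound based on two classes shows that the constant 1 cannot be reduced.

Results of the same precision hold for densities (Butucea (2001)) and for the Riesz transform (Klemelä and Tsybakov (2004)). Cai and Low (2005) treat general convex classes up to constant factors. Laurent, Ludeña and Prieur (2008) prove oracle inequalities, also up to constants, in which a weighted sum of false alarm probabilities appears as a remainder. Shihab and Habib (2026) find the order of the smallest worst-case ratio of adaptive to minimax risk on a Hölder scale.

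A factor $1+o(1)$ hides a great deal in this problem. A relative change of order $1/\ell$ in the risk on the rough classes is worth a constant factor on the smoothest class. Thus (1) does not tell how much accuracy can be kept on that class, nor whether a continuum of classes is harder than two. We therefore ask which families of inequalities
$$\mathcal R_\nu(T_\varepsilon)\le\psi_\nu^p,\qquad \nu\in B\subset B_q,\tag{2}$$
can hold exactly, and at what cost on the smoothest class. Theorem 1 shows that this cost has the order of an explicit sum. Its relation to (1) resembles that of the Kolmogorov–Erdős integral test to the law of the iterated logarithm. To our knowledge, no necessary and sufficient condition of this precision was available.

Several ingredients are borrowed. The comparison of linear estimators is Lepski's, the use of optimal recovery kernels follows Donoho (1994) and Klemelä and Tsybakov (2001), and the intersection of intervals follows Goldenshluger and Nemirovski (1997). The function $M_s$ below is the main part of the maximal risk of hard thresholding; related problems for one normal mean were studied by Bickel (1983) and Johnstone (1994). Our lower bound combines the constrained risk idea of Brown and Low (1996) with a double sum argument in the manner of Pickands (1969).

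We require $p>1$ and Hölder continuity of the kernel in $s$, whereas Klemelä and Tsybakov allow $p>0$ and plain continuity. Our estimator also uses $B$ and $\psi$. All their examples are covered, and their Assumption 4(ii) is not needed.

## 2 Assumptions and preliminaries

Let $0\le r<s_*<q<s^*$ and $0<L_*<L^*$. Norms and inner products are those of $L_2(\mathbf R^d)$. Signals belong to $L_2$; local square integrability suffices when the kernels have a common compact support. The following conditions are imposed for $s,s'\in[s_*,s^*]$.

**Assumption 1.** *The functional $\rho_s$ is nonnegative, convex and even, and $\rho_s(cf(b\,\cdot))=cb^s\rho_s(f)$ for $c\ge0$, $b>0$.*

**Assumption 2.** *The functional $T$ is linear, $T(f(b\,\cdot))=b^rT(f)$, and*
$$0<\omega_s:=\sup\{T(f):\|f\|\le1,\ \rho_s(f)\le1\}<\infty .$$

We use the following facts from optimal recovery; see Klemelä and Tsybakov (2001), Section 2 and Lemma 2(i). The supremum is attained at a function $g_s$ with $\|g_s\|=1$. There are kernels $K_s\in L_2$ such that
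$$\omega_s=b_{s,s}+\|K_s\|,\qquad\text{where}\quad b_{s,s'}=\sup_{\rho_s(f)\le1}|\langle K_{s'},f\rangle-T(f)|.\tag{3}$$

**Assumption 3.** *$K_s$ is a positive multiple of $g_s$, and $\|K_s-K_{s'}\|\le C|s-s'|^{1/2}$.*

**Assumption 4.** *$b_{s,s'}\le C$ whenever $s'\le s$.*

Put $a=r+d/2$. Let $D_hg=h^{-d/2}g(\cdot/h)$, a unitary operator, and let $K_{s,h}=h^{-a}D_hK_s$. Rescaling gives
$$|\langle K_{s',h},f\rangle-T(f)|\le Lh^{s-r}b_{s,s'},\qquad f\in\mathcal F_{s,L}.\tag{4}$$

We write $\Lambda=\sqrt\ell$ and $\nu^*=(s^*,L^*)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

## 3 Results

Define
$$M_s(t)=\max_{x>0}\,x^{\kappa(s)}\,\Phi(t-x)^{1/p}.$$
This is an increasing bijection of $\mathbf R$ onto $(0,\infty)$. Any normalization on a nonempty set $B\subset B_q$ can therefore be written as
$$\psi_\nu=\omega_sL^{1-\kappa}\varepsilon^\kappa M_s(t_\nu),\qquad\nu\in B.\tag{5}$$
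Both $B$ and $t_\nu$ may depend on $\varepsilon$, and no regularity in $\nu$ is required. We suppose that
$$|t_\nu-\tau(s)|\le1;\tag{6}$$
Remark 1 reduces the general case to this one. Split $B$ into the cells
$$\mathcal C_k=\{\nu\in B:z_k\le\psi_\nu<z_{k+1}\},\qquad z_k=\exp(k/\Lambda),\quad k\in\mathbf Z .$$
Only nonempty cells are considered. The quantity that governs the problem is
$$N_\varepsilon(\psi)=\sum_k\ \sup_{\nu\in\mathcal C_k}\psi_\nu^p\,\bar\Phi(t_\nu).\tag{7}$$

We now construct the estimator. Let $x_\nu$ be the maximizer in $M_s(t_\nu)$, and set
$$h_\nu=(\varepsilon x_\nu/L)^{2/(2s+d)},\qquad T_\nu=\int K_{s,h_\nu}\,dY .$$
Let $\sigma_\nu$ be the standard deviation of $T_\nu$. Let $\bar T(\sigma)=\int K_{s_*,h}\,dY$, with $h$ chosen so that the standard deviation is $\sigma$. Put
$$T_0=\bar T(\varepsilon^{\kappa^*}),\qquad Z_\nu=\frac{T_\nu-T_0}{\sigma_\nu},\qquad X_k^\pm=\sup_{\nu\in\mathcal C_k}\Big(\pm Z_\nu-t_\nu+\frac2\Lambda\Big).$$
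Finally, let $\delta=(\kappa^*-\kappa(q))/20$, $\beta=\frac18\min\{1,(s_*-r)/a\}$, and
$$I_\nu=\{y:|y-T_\nu|\le(1-\delta)\tau(s)\sigma_\nu\},\qquad I(z)=\bigcap_{\nu\in B:\ \psi_\nu\ge z}I_\nu,$$
with $I(z)=\mathbf R$ if there is no such $\nu$.

*Step 1 (testing).* Cell $k$ *rejects* if $\max(X_k^+,X_k^-)>0$. If no cell rejects, put $T_\varepsilon^*=T_0$ and stop. Otherwise call the rejection *moderate* if $\sup_B|Z_\nu|\le12\sqrt p\,\Lambda$.

*Step 2 (re-estimation).* If the rejection is moderate, let $\hat z_0$ be the largest $z_k$ among the rejecting cells. Otherwise let $\hat z_0=\inf_B\psi_\nu$. Let $\hat z$ be the smallest integer power of 2 with $\hat z\ge\hat z_0$ and $I(\hat z)\ne\emptyset$. Let $\tilde T$ be the point of $I(\Lambda^{1/8}\hat z)$ nearest to $\bar T(\Lambda^{-1/2}\hat z)$.

*Step 3 (correction).* Let $\hat\Delta=\tilde T-T_0$ and let $\pm$ be its sign. Call cell $k$ *eligible* if $X_k^\pm>0$ and $\big|z_k-|\hat\Delta|\big|\le\Lambda^{-\beta}|\hat\Delta|$. If the rejection is moderate and some cell is eligible, let $\hat k$ maximize $X_k^\pm$ over the eligible cells, and put $T_\varepsilon^*=T_0\pm z_{\hat k}$. Otherwise put $T_\varepsilon^*=\tilde T$.

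At a least favourable signal, rejection has probability about $1/\Lambda$, while the risk must be controlled with relative accuracy $1/\Lambda^2$. Step 3 makes the error after a rejection small enough for this.

**Theorem 1.** *Let Assumptions 1–4 hold and let $p>1$. There are $c,C,\varepsilon_0>0$, independent of $B$ and of the numbers $t_\nu$ satisfying (6), such that the following holds for $\varepsilon<\varepsilon_0$. The estimator $T_\varepsilon^*$ satisfies (2) and*
$$\mathcal R_{\nu^*}(T_\varepsilon^*)\le C\big(\varepsilon^{p\kappa^*}+N_\varepsilon(\psi)\big).\tag{8}$$
*Every estimator $T_\varepsilon$ that satisfies (2) has*
$$\mathcal R_{\nu^*}(T_\varepsilon)\ge c\big(\varepsilon^{p\kappa^*}+N_\varepsilon(\psi)\big).\tag{9}$$

Call $\psi$ *attainable* if some estimator satisfies (2) for all small $\varepsilon$ and has $\mathcal R_{\nu^*}=O(\varepsilon^{p\kappa^*})$. By Theorem 1, this happens if and only if $N_\varepsilon(\psi)=O(\varepsilon^{p\kappa^*})$.

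**Remark 1.** Suppose that $t_\nu<\tau(s)-1$ for some $\nu$. Apply (9) to this class alone, with threshold $\tau(s)-1$. It gives $\mathcal R_{\nu^*}\ge\varepsilon^{p\kappa^*}e^{c\Lambda}$, so more than any power of $\ell$ is lost. Thresholds above $\tau(s)+1$ can be lowered to $\tau(s)+1$, and then they contribute $o(\varepsilon^{p\kappa^*})$ to (7) in total. Hence Theorem 1 decides the attainability of every normalization.

For regular normalizations the sum is an integral.

**Theorem 2.** *Under the conditions of Theorem 1, let $B=B_q$ and*
$$t_\nu^2=\tau^2(s)+(p\kappa(s)+2)\log\ell-2\log w_\varepsilon(s).$$
*Here $w_\varepsilon$ is positive and continuous, $|\log w_\varepsilon|\le\ell^{1/3}$, and $w_\varepsilon(s)\le2w_\varepsilon(s')$ for $|s-s'|\le1/\ell$. Then $\psi$ is attainable if and only if*
$$\limsup_{\varepsilon\to0}\int_{s_*}^qw_\varepsilon(s)\,ds<\infty .$$

The next theorem has the form of the result of Klemelä and Tsybakov. Let $\psi_\nu(\gamma)$ be the normalization (5) with
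$$t_\nu^2=\tau^2(s)+(p\kappa(s)+\gamma)\log\ell,$$
and let $\mathcal T_A$ be the set of estimators with $\mathcal R_{\nu^*}\le A\varepsilon^{p\kappa^*}$.

**Theorem 3.** *Under the conditions of Theorem 1 there are $c,C,A_0>0$ such that, for each $A\ge A_0$ and all sufficiently small $\varepsilon$,*
$$1-\frac{C\log A}{\ell}\le\inf_{T_\varepsilon\in\mathcal T_A}\ \sup_{\nu\in B_q}\frac{\mathcal R_\nu(T_\varepsilon)}{\psi_\nu(2)^p}\le1-\frac{c\log A}{\ell}.\tag{10}$$
*For each single $\nu\in B_q$, the same bounds hold for $\inf_{\mathcal T_A}\mathcal R_\nu(T_\varepsilon)/\psi_\nu(-1)^p$.*

**Remark 2.** The remainder in (10) depends on $A$ at the order $1/\ell$. No greater precision is therefore possible if only the rate on $\mathcal F_{\nu^*}$ is prescribed. Lemma 1 below gives
$$\frac{\psi_\nu(2)}{\psi_\nu^{KT}}=1-\frac{\kappa\,(\sqrt{\log\ell}+o(1))}{\tau(s)},\qquad \frac{\psi_\nu(2)}{\psi_\nu(-1)}=1+\frac{(3\kappa+o(1))\log\ell}{2\tau^2(s)} .$$
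The first relation recovers (1) as the leading term. The second is the price of a continuum of classes. Any one class can be given the normalization $\psi_\nu(-1)$, but not all classes at once. Thus no normalization is best at this order, and no argument that uses a bounded number of classes can prove (10).

## 4 Examples

The kernels below and the constants $\omega_s$ are computed in Section 5 of Klemelä and Tsybakov (2001).

**1. Sobolev classes.** Let $\rho_s^2(f)=(2\pi)^d\int|\lambda|^{2s+d}|\hat f(\lambda)|^2d\lambda$ and $T(f)=f^{(\alpha)}(0)$, $|\alpha|=r$. Then $\hat K_s(\lambda)$ is a fixed multiple of $\lambda^\alpha(1+|\lambda/b_s|^{2s+d})^{-1}$, where $b_s$ is positive and smooth in $s$.

**2. Taylor and Hölder classes.** Let $T(f)=f(0)$. For Taylor classes, $\rho_s(f)$ is the supremum of $|f(u)-P(u)|/|u|^s$, where $P$ is the Taylor polynomial at 0 of degree $\lceil s\rceil-1$. For Hölder classes, it is the supremum of $|f(u)-f(u')|/|u-u'|^s$. For $s\le2$ and $s\le1$ respectively, $K_s(u)=c_s(1-|b_su|^s)_+$, with $b_s,c_s$ positive and smooth in $s$.

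**Proposition 1.** *Assumptions 1–4 hold for Sobolev classes if $s_*>\max\{r,(s^*-r-d)/2\}$, for Taylor classes if $s^*\le2$, and for Hölder classes if $s^*\le1$.*

*Proof.* Propositions 2 and 5 of Klemelä and Tsybakov (2001) give everything except the inequality in Assumption 3. In the Sobolev case,
$$|\partial_s\hat K_s(\lambda)|\le C(1+|\lambda|)^{r-2s_*-d}\log(2+|\lambda|),$$
which is square integrable. In the other cases the supports lie in a fixed ball, and $K_s(u)$ is Lipschitz in $s$ uniformly in $u$. So $s\mapsto K_s$ is Lipschitz in $L_2$. □

## 5 Lemmas

From now on $\varepsilon$ is small. Constants and remainder terms are uniform in $B$, $t_\nu$, $\nu$ and $f$.

**Lemma 1.** *For $s\le q$ and $|t-\tau(s)|\le1$, the maximizer $x$ in $M_s(t)$ is unique, and*
$$x=t-\sqrt{\log\ell}+o(1),\qquad\bar\Phi(t-x)=o(1/\Lambda),\qquad(\log M_s)'(t)=\kappa/x .$$
*Moreover, with $H(m)=1+\kappa(m-x)/x$,*
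$$H(m)_+^p\,\Phi(t-m)\le\Phi(t-x)\qquad\text{for all real }m.\tag{11}$$

*Proof.* The function $p\kappa\log x+\log\Phi(t-x)$ is strictly concave. Its derivative is positive at $t/2$ and negative at $t$, and it vanishes where
$$p\kappa/x=\varphi(t-x)/\Phi(t-x).$$
So $\varphi(t-x)\asymp1/\Lambda$, which gives the first two claims. The third follows by differentiating at the maximizer. The left side of (11) is log-concave where it is positive, and by the same equation it is stationary at $m=x$. □

The next lemma shows that an optimal recovery kernel is automatically Lipschitz under dilations. This is why the cells have the same width on every scale of classes.

**Lemma 2.** *(i) $\|K_s\|=\kappa\omega_s$ and $b_{s,s}=(1-\kappa)\omega_s$.*

*(ii) $|\langle g_s,D_hg_{s'}\rangle|\le Ch^a$ for $s'\le s$ and $h\le1$.*

*(iii) The even function $\Gamma_s(u)=\langle g_s,D_{\exp u}\,g_s\rangle$ satisfies*
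$$c\min(1,u^2)\le1-\Gamma_s(u)\le Cu^2,\qquad|\Gamma_s''|\le C .$$

*Proof.* Let $\lambda>0$ and $h=\lambda^{2/(2s+d)}$. The function $f=\lambda D_hg_s$ has $\rho_s(f)\le1$ and $T(f)=\lambda^\kappa\omega_s$. Therefore
$$\lambda^\kappa\omega_s\le b_{s,s}+\lambda\|K_s\|\,\Gamma_s(\log h)\le b_{s,s}+\lambda\|K_s\|.\tag{12}$$
By (3), equality holds at $\lambda=1$. Differentiating the outer terms there gives (i). By Assumption 3, $\omega_s\asymp1$, and both $\omega_s$ and $g_s$ are $\frac12$-Hölder in $s$.

Inequality (4) with $f=g_s$ gives $|\langle K_{s',h},g_s\rangle|\le C$, which proves (ii).

By (12) and (i),
$$\Gamma_s(\log h)\ge\frac{\lambda^\kappa-1+\kappa}{\kappa\lambda}=1-O((\lambda-1)^2)$$
near $\lambda=1$. This gives the upper bound in (iii). Since $\Gamma_s$ is continuous and positive definite, this bound controls the second moment of its spectral measure, and so $|\Gamma_s''|\le C$.

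By (ii), there is $u_0$ such that $\Gamma_s(u)\le1/2$ for $|u|\ge u_0$. For $u\ne0$ and $n=\lceil u_0/|u|\rceil$,
$$1\le\|g_s-D_{\exp(nu)}g_s\|\le n\|g_s-D_{\exp u}\,g_s\|.$$
This gives the lower bound. □

Put $e_\nu=D_{h_\nu}g_s$ and $f_\nu=\varepsilon x_\nu e_\nu$. Then $\|e_\nu\|=1$ and $f_\nu\in\mathcal F_\nu$. With $y_\nu=T(f_\nu)$ we have
$$y_\nu=\omega_s\varepsilon x_\nu h_\nu^{-a}=\omega_sLh_\nu^{s-r},\qquad\psi_\nu^p=y_\nu^p\,\Phi(t_\nu-x_\nu),\qquad\sigma_\nu=\kappa y_\nu/x_\nu .\tag{13}$$
In particular $\psi_\nu=y_\nu(1+o(1/\Lambda))$, $\sigma_\nu\asymp\psi_\nu/\Lambda$, and
$$\log\psi_\nu=-\kappa(s)(\ell-\log\Lambda)+O(1)=\log(\varepsilon\Lambda)-a\log h_\nu+O(1).\tag{14}$$
The indices of the cells thus lie in an interval of length $O(\Lambda^3)$. Write $s_\mu$ for the first coordinate of $\mu\in B$. By (14), if $\psi_\mu/\psi_\nu$ exceeds a large constant, then $s_\mu<s_\nu$ and $h_\mu<h_\nu$.

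**Lemma 3.** *Let $\mu,\nu\in B$ and $\eta=|\log(\psi_\mu/\psi_\nu)|$.*

*(i) $|\langle e_\mu,e_\nu\rangle|\le C\exp(-\eta)$.*

*(ii) $1-\langle e_\mu,e_\nu\rangle\ge c\min(1,\eta^2)-C\Lambda^{-2}$.*

*(iii) There are constants $c,\eta_1>0$ and functions $v_\nu\perp e_\nu$, $\|v_\nu\|\le2$, such that $|\langle v_\nu,e_\mu\rangle|\ge c\eta-C/\Lambda$ whenever $\eta\le\eta_1$.*

*Proof.* Claim (i) is trivial for bounded $\eta$, and follows from Lemma 2(ii) and (14) for large $\eta$. It implies (ii) for large $\eta$.

For bounded $\eta$, (14) gives $s_\mu-s_\nu=O(\Lambda^{-2})$. Then $x_\mu-x_\nu=O(1)$ by (6) and Lemma 1. By (13) and Hölder continuity in $s$, the number $u=\log(h_\mu/h_\nu)$ satisfies
$$a|u|=\eta+O(1/\Lambda),\qquad\|e_\mu-D_{\exp u}\,e_\nu\|=O(1/\Lambda).\tag{15}$$
Now (ii) follows from Lemma 2(iii) and the triangle inequality.

For (iii), let $s=s_\nu$. By the mean value theorem there is $u_1\in(0,u_0)$ with $\Gamma_s'(u_1)\le-1/(2u_0)$. Put $v_\nu=(D_{\exp u_1}-D_{\exp(-u_1)})e_\nu$. Then
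$$\langle v_\nu,D_{\exp u}\,e_\nu\rangle=\Gamma_s(u_1-u)-\Gamma_s(u_1+u)=-2u\Gamma_s'(u_1)+O(u^2),$$
and (15) completes the proof. □

Write $\xi(g)=\int g\,dW$ and $\xi_\nu=\xi(e_\nu)$. We have
$$\|D_hg_s-D_{h'}g_{s'}\|\le C|\log(h/h')|+C|s-s'|^{1/2}.\tag{16}$$
The Gaussian field indexed by $(s,h)$ therefore has a continuous version. We use this version, so all suprema are measurable.

**Lemma 4.** *Fix $\mu_k\in\mathcal C_k$. There is $S_k\ge0$ such that*
$$\sup_{\mu\in\mathcal C_k}|\xi_\mu|\le|\xi_{\mu_k}|+S_k,\qquad P(S_k>u/\Lambda)\le C\exp(-cu^2)\quad(u>0).$$
*If $0\le t\le2\sqrt p\,\Lambda$, $g\perp e_{\mu_k}$ and $\|g\|\le1$, then*
$$E\Big[(1+|\xi(g)|)^p;\ \sup_{\mu\in\mathcal C_k}|\xi_\mu|>t\Big]\le C\bar\Phi(t).\tag{17}$$

*Proof.* Let $\Pi$ be the projection on the orthogonal complement of $e_{\mu_k}$, and put $S_k=\sup_{\mathcal C_k}|\xi(\Pi e_\mu)|$. Within a cell, $\log h$ varies by $O(1/\Lambda)$ and $s$ by $O(\Lambda^{-2})$. By (16), the set $\{\Lambda\Pi e_\mu\}$ is bounded and can be covered by $Cu^{-3}$ balls of radius $u\le1$. Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand (1991)) give the tail estimate.

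The pair $(S_k,\xi(g))$ is independent of $\xi_{\mu_k}$. Also $\bar\Phi(t-u)\le\bar\Phi(t)\exp((t+1)u)$ for $u\ge0$. So the left side of (17) is at most
$$2\bar\Phi(t)\,E\big[(1+|\xi(g)|)^p\exp((t+1)S_k)\big]\le C\bar\Phi(t).\qquad\square$$

## 6 Proofs of the results

### Proof of the upper bound in Theorem 1

**Preliminary bounds.** The statistic $\hat z$ takes $O(\ell)$ values, all between $\frac12\inf_B\psi_\nu$ and $2\sup_B\psi_\nu$. Call the corresponding estimators $\bar T(\Lambda^{-1/2}z)$ *pilots*. Write $\bar T$ for the selected pilot and $\bar\xi$ for its standardized noise.

Let $\Xi$ be the supremum of the absolute standardized noises of $T_0$, all $T_\mu$ and all pilots. Put $\mathcal E=\{\Xi\le2\sqrt p\,\Lambda\}$. By Lemma 4, $P(\mathcal E^c)\le\varepsilon^{2p-o(1)}$, and each moment of $\Xi$ is bounded by a power of $\Lambda$. Hölder's inequality gives
$$E[(1+\Xi)^p;\mathcal E^c]\le\varepsilon^p.\tag{18}$$
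Since $q<s^*$, on $\mathcal E$ the noise of $T_0$ is at most $\varepsilon^c\inf_B\sigma_\mu$.

We treat two cases together.

* If $f\in\mathcal F_\nu$ with $\nu\in B$, put $\psi=\psi_\nu$ and $B^+=\{\mu\in B:\psi_\mu\ge\Lambda^{1/8}\psi/2\}$.
* If $f\in\mathcal F_{\nu^*}$, put $\psi=\varepsilon^{\kappa^*}$ and $B^+=B$.

In both cases, (4), (14) and Assumption 4 give
$$|E_fT_\mu-T(f)|\le C\psi=o(\Lambda\sigma_\mu),\qquad\mu\in B^+.\tag{19}$$
Call $\mu\in B^+$ a *false alarm* if $|\xi_\mu|>(1-2\delta)\tau(s_\mu)$. Let $\Theta$ be the supremum of $\psi_\mu$ over false alarms, with $\Theta=0$ if there are none. Since $\tau^2(s)/2=p(\kappa^*-\kappa(s))\ell\le p\ell$, summing (17) over the cells gives
$$E\Theta^p\le\varepsilon^{p\kappa^*-4p\delta-o(1)},\qquad P(\Theta>0)\le\varepsilon^c.\tag{20}$$

By (19), $T(f)\in I_\mu$ for each $\mu\in B^+$ that is not a false alarm. For a false alarm, the distance from $T(f)$ to $I_\mu$ is at most $\sigma_\mu\Xi$. The distance to a nonempty intersection of intervals is the supremum of the distances to them. So, whenever $I(\Lambda^{1/8}\hat z)$ involves only indices in $B^+$,
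$$|\tilde T-T(f)|\le|\bar T-T(f)|+C\Theta\Xi/\Lambda .\tag{21}$$
Finally, an eligible cell rejects, so
$$|T_\varepsilon^*-\tilde T|\le\min(\hat z,\Lambda^{-\beta}|\hat\Delta|).\tag{22}$$

**Proof of (8).** Let $f\in\mathcal F_{\nu^*}$. All the linear estimators used have bias $O(\varepsilon^{\kappa^*})$. The event of no rejection therefore contributes $O(\varepsilon^{p\kappa^*})$. After a rejection, $\hat z\le2\max(\hat z_0,\Theta)$, and (21)–(22) give
$$|T_\varepsilon^*-T(f)|\le C\hat z\,(1+\Lambda^{-1/2}|\bar\xi|)+C\Theta\Xi/\Lambda .\tag{23}$$
By (18), we may restrict attention to $\mathcal E$. There $Z_\mu=\xi_\mu+O(\varepsilon^c)$, so any rejection is moderate. If $\hat z_0=z_k$, then
$$\sup_{\mathcal C_k}|\xi_\mu|>\inf_{\mathcal C_k}t_\mu-3/\Lambda .\tag{24}$$

Let $C_1$ be a large constant. Suppose first that $\hat z_0=z_k$ and $\Theta\le C_1z_k$. Then $\hat z$ is one of boundedly many values of order $z_k$. By Lemma 2(ii), the noise of each corresponding pilot has correlation $O(\Lambda^{-1/2})$ with $\xi_{\mu_k}$. On $\mathcal E$ its absolute value is thus at most $C\Lambda^{1/2}+|\xi(g)|$, for a fixed $g\perp e_{\mu_k}$ with $\|g\|\le1$. By (17), (23) and (24), these events contribute at most
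$$C\sum_kz_k^p\,\bar\Phi\Big(\inf_{\mathcal C_k}t_\mu-3/\Lambda\Big)\le CN_\varepsilon(\psi).$$

Suppose next that $\hat z_0=z_k$ and $\Theta>C_1z_k$. Let $l$ be the highest cell containing a false alarm. The error is at most $C\Lambda z_l$. For $C_1$ large, Lemma 3(i) gives $|\langle e_{\mu_k},e_{\mu_l}\rangle|\le\delta$. Write $\tau_j=\tau(s_{\mu_j})$. By Lemma 4, outside an event of probability $C\exp(-c\Lambda^4)$ we have $|\xi_{\mu_j}|>(1-3\delta)\tau_j$ for both $j=k,l$. The Gaussian tail bound for $\pm\tau_k\xi_{\mu_k}\pm\tau_l\xi_{\mu_l}$ shows that this has probability at most
$$4\exp\{-(1-7\delta)(\tau_k^2+\tau_l^2)/2\}.$$
Summing over the $O(\Lambda^6)$ pairs gives a contribution of at most
$$\varepsilon^{p\kappa^*+p(\kappa^*-\kappa(q))-14p\delta-o(1)}=o(\varepsilon^{p\kappa^*}).$$
This proves (8).

**Proof of (2).** Fix $\nu\in B$ and $f\in\mathcal F_\nu$. We drop the index $\nu$ from $t,x,y,\psi$. Let $\mathcal G$ be the event on which $\mathcal E$ holds, $\Theta=0$, and the absolute standardized noises of $T_\nu$ and of all pilots are at most $\log\Lambda$. The probability of $\mathcal G^c$ decreases faster than any power of $1/\Lambda$.

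**Lemma 5.** *(i) $E_f[|T_\varepsilon^*-T(f)|^p;\mathcal G^c]\le\Lambda^{-3}\psi^p$.*

*(ii) There is a constant $\theta<1$ such that, on $\mathcal G$, any rejection leads to $|T_\varepsilon^*-T(f)|\le\theta\psi$.*

*(iii) On $\mathcal G$, if the rejection is moderate and the cell of $\nu$ rejects, then $|\tilde T-T(f)|\le\Lambda^{-2\beta}\psi$.*

*Proof.* By (4), (13) and Lemma 2(i),
$$|E_fT_\nu-T(f)|\le(1-\kappa)y.\tag{25}$$
So the distance from $T(f)$ to any point of $I_\nu$ is at most
$$\big(1-\kappa\delta+o(1)+C|\xi_\nu|/\Lambda\big)\psi .\tag{26}$$
If there is no rejection, or a moderate one, then $|Z_\nu|\le C\Lambda$, and hence
$$|T_0-T(f)|\le C\psi(1+\Xi/\Lambda).\tag{27}$$
On $\mathcal E$, (19) and (27) show that an index in $B^+$ can cause a moderate rejection only if it is a false alarm. For other rejections, $\hat z_0\le\psi$. In either case,
$$\hat z\le\max(\Lambda^{1/8}\psi,2\Theta)\quad\text{on }\mathcal E.\tag{28}$$

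After a rejection, at least one of the following holds.

(a) $\Lambda^{1/8}\hat z\le\psi$. Then $\tilde T\in I_\nu$.

(b) $\hat z\le\psi<\Lambda^{1/8}\hat z$. Then $\tilde T$ lies between $\bar T$ and a point of $I(\hat z)\subset I_\nu$.

(c) $\hat z\ge\psi/2$. Then (21) applies.

By (4), the bias of $\bar T(\sigma)$ is at most $C\psi(\psi/(\Lambda\sigma))^{(s-r)/a}$. So in cases (b) and (c),
$$|\bar T-T(f)|\le C\Lambda^{-3\beta}\psi+\Lambda^{-1/2}\hat z|\bar\xi|.\tag{29}$$
Together with (22), these bounds show that the error of $T_\varepsilon^*$ is always at most $C(1+\Xi)$, and is at most $C\Lambda\max(\psi,\Theta)$ on $\mathcal E$. Now (i) follows from (18), (20) and $\psi\ge\varepsilon^{\kappa(q)}$.

On $\mathcal G$, (28) shows that the right side of (29) is at most $\Lambda^{-2\beta}\psi$. Claim (iii) follows, since its hypotheses imply case (c). In all three cases $|\tilde T-T(f)|\le(1-\kappa\delta+o(1))\psi$. By (22) and (27), Step 3 changes the estimate by $o(\psi)$. This proves (ii). □

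Put $\Delta=T(f)-E_fT_0$. By symmetry we may assume $\Delta\ge0$. On $\mathcal G$, the error of $T_0$ is at most $\bar\Delta=\Delta+\Lambda^{-3}\psi$.

If $\Delta\le(1-1/\Lambda)\psi$, Lemma 5 shows that the risk at $f$ is at most $\psi^p$. The same is true if $\sup_B|E_fZ_\mu|>8\sqrt p\,\Lambda$, because a rejection is then certain on $\mathcal G$. We exclude these two cases. Every rejection on $\mathcal G$ is then moderate, and
$$\bar\Delta^p-\theta^p\psi^p\ge c\psi^p.\tag{30}$$

Let $m=E_fZ_\nu$, so that $|m|\le C\Lambda$. Define
$$G_\mu=E_fZ_\mu+\xi_\mu-t_\mu+1/\Lambda,$$
$$\mathcal A_1=\{G_\nu>0\},\qquad\mathcal A_2=\Big\{G_\nu\le0<\sup_BG_\mu\Big\},\qquad\pi_i=P(\mathcal A_i).$$
On $\mathcal G$,
$$Z_\mu-t_\mu+2/\Lambda=G_\mu+1/\Lambda+O(\varepsilon^c).\tag{31}$$
So on $\mathcal G$ both $\mathcal A_1$ and $\mathcal A_2$ imply a rejection. Note that $\pi_1=\bar\Phi(b)$, where $b=t-m-1/\Lambda$.

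By (25) and (13),
$$\Delta\le yH(m)\le(1-c\Lambda^{-2})\,yH(m+1/\Lambda).$$
Applying (11) at $m+1/\Lambda$, we obtain
$$\bar\Delta^p(1-\pi_1)\le(1-c\Lambda^{-2})\psi^p.\tag{32}$$

*Case 1: $\pi_1\ge(\log\Lambda)^2/\Lambda$.* By Lemma 5, the risk at $f$ is at most
$$\bar\Delta^p(1-\pi_1)+(\theta^p\pi_1+\Lambda^{-3})\psi^p .$$
If $m\ge t+\log\Lambda$, this is at most $(\theta^p+o(1))\psi^p$, since $\bar\Delta\le C\psi$. Otherwise $\bar\Delta\le(1+C\Lambda^{-1}\log\Lambda)\psi$, and the risk is at most
$$\big(1+C\Lambda^{-1}\log\Lambda-(1-\theta^p)\pi_1\big)\psi^p\le\psi^p .$$

*Case 2: $\pi_1<(\log\Lambda)^2/\Lambda$.* Now $b\ge1$ and $m\le t$, so $|\Delta/\psi-1|\le C\Lambda^{-1}\log\Lambda$. Let $k$ be the cell of $\nu$. On $\mathcal G\cap\mathcal A_1$, Lemma 5(iii) gives $\hat\Delta=\psi(1+O(\Lambda^{-2\beta}))$. Hence $k$ is eligible, and
$$|T_\varepsilon^*-T(f)|\le C\psi\Big(\hat u+\frac{\log\Lambda}\Lambda\Big),\qquad\hat u:=\frac{|\hat k-k|}\Lambda\le2\Lambda^{-\beta}.\tag{33}$$
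We show that the loss caused by $\hat u$ is outweighed by the gain on $\mathcal A_2$. The reason is that a competing cell which often wins must also often reject on its own.

The field $G_\mu^\circ=G_\mu-\langle e_\mu,e_\nu\rangle G_\nu$ is independent of $G_\nu$. Let $\mathcal B_u$ be the event that $G_\mu^\circ>-1/\Lambda$ for some $\mu$ in a cell $l$ with
$$u\le|l-k|/\Lambda\le2\Lambda^{-\beta}.$$
On $\mathcal G\cap\mathcal A_1$ we have $X_{\hat k}^+\ge X_k^+$. By (31), some $\mu\in\mathcal C_{\hat k}$ then has $G_\mu>G_\nu-1/\Lambda$. Since $G_\nu>0$, this implies $G_\mu^\circ>-1/\Lambda$. Therefore
$$P(\mathcal G\cap\mathcal A_1\cap\{\hat u\ge u\})\le\pi_1P(\mathcal B_u).\tag{34}$$

Let $C_2/\Lambda\le u\le2\Lambda^{-\beta}$, with $C_2$ large. By Lemma 3(iii), every $\mu$ in the definition of $\mathcal B_u$ satisfies $|\langle v_\nu,e_\mu\rangle|\ge2c_2u$, where $c_2$ is a constant and $c_2u\ge1/\Lambda$. Consider the event
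$$\mathcal B_u\cap\{-c_2u<G_\nu\le0\}.$$
By independence, its probability is at least $c_2u\varphi(b)P(\mathcal B_u)\ge c_2u\pi_1P(\mathcal B_u)$. On this event some such $\mu$ has $G_\mu>-2c_2u$. One of the two shifts $\xi(\cdot)\mapsto\xi(\cdot)\pm\langle v_\nu,\cdot\rangle$ makes this $G_\mu$ positive and leaves $G_\nu$ unchanged. That shift carries the noise into $\mathcal A_2$.

The shifted laws have densities $\exp(\pm\xi(v_\nu)-\|v_\nu\|^2/2)$, and $\|v_\nu\|\le2$. Truncating $|\xi(v_\nu)|$ at a large multiple of $\sqrt{\log\Lambda}$ shows that each gives $\mathcal A_2$ probability at most $\Lambda^{o(1)}\pi_2+\Lambda^{-3}$. Thus
$$\pi_1P(\mathcal B_u)\le Cu^{-1}\big(\Lambda^{o(1)}\pi_2+\Lambda^{-3}\big).$$
Integrate (34) against $pu^{p-1}du$. Since $p>1$,
$$E[\hat u^p;\mathcal G\cap\mathcal A_1]\le(C_2/\Lambda)^p\pi_1+C\Lambda^{-\beta(p-1)}\big(\Lambda^{o(1)}\pi_2+\Lambda^{-3}\big)=o(\Lambda^{-2}+\pi_2).$$
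Also $(\Lambda^{-1}\log\Lambda)^p\pi_1=o(\Lambda^{-2})$. Lemma 5, (33), (32) and (30) now give
$$\begin{aligned}E_f|T_\varepsilon^*-T(f)|^p&\le\bar\Delta^p(1-\pi_1-\pi_2)+\theta^p\psi^p\pi_2+o(\Lambda^{-2}+\pi_2)\psi^p\\&\le\big(1-(c-o(1))(\Lambda^{-2}+\pi_2)\big)\psi^p\le\psi^p .\end{aligned}$$
This proves (2). □

### Proof of the lower bound in Theorem 1

The class $\mathcal F_{\nu^*}$ contains 0 and a rescaled copy $f$ of $g_{s^*}$ with $\|f\|=\varepsilon$ and $T(f)\asymp\varepsilon^{\kappa^*}$. These two hypotheses give $\mathcal R_{\nu^*}\ge c\varepsilon^{p\kappa^*}$. It remains to prove that (2) implies $E_0|T_\varepsilon|^p\ge cN_\varepsilon(\psi)$.

In each cell choose a point that attains at least half of the supremum in (7). Denote its parameters by $t_k,x_k,y_k,e_k,f_k$, and put
$$N=\sum_ky_k^p\,\bar\Phi(t_k)\asymp N_\varepsilon(\psi).$$
Let $\zeta_k=\varepsilon^{-1}\int e_k\,dY$, $\bar t_k=t_k+1/\Lambda$, and
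$$U_k=\exp\{x_k(\zeta_k-\bar t_k)\}\,\mathbf 1\{\zeta_k\le\bar t_k\}.$$

The variable $1-|1-T_\varepsilon/y_k|^p$ is at most $\min(1,p|T_\varepsilon|/y_k)$. By (2) and (13), its mean under $f_k$ is at least $\bar\Phi(t_k-x_k)$. Under $f_k$ we have $\zeta_k\sim\mathcal N(x_k,1)$, so
$$\frac p{y_k}E_{f_k}\big[|T_\varepsilon|;\zeta_k\le\bar t_k\big]\ge\bar\Phi(t_k-x_k)-\bar\Phi(\bar t_k-x_k)\ge\frac{\varphi(\bar t_k-x_k)}\Lambda .$$
On $\{\zeta_k\le\bar t_k\}$ the likelihood ratio $dP_{f_k}/dP_0$ equals $U_k\varphi(\bar t_k-x_k)/\varphi(\bar t_k)$. Hence
$$E_0\big[|T_\varepsilon|U_k\big]\ge cy_k\bar\Phi(t_k).$$
Multiply by $y_k^{p-1}$, sum over $k$, and apply Hölder's inequality with $\alpha=p/(p-1)$:
$$cN\le\big(E_0|T_\varepsilon|^p\big)^{1/p}\Big(E_0\Big(\sum_ky_k^{p-1}U_k\Big)^\alpha\Big)^{1/\alpha}.\tag{35}$$
The next lemma says that the $U_k$ behave as if their supports were disjoint.

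**Lemma 6.** $E_0\big(\sum_ky_k^{p-1}U_k\big)^\alpha\le CN$.

*Proof.* Fix $k,l$, possibly equal. Put
$$u=\min(1,1-\langle e_k,e_l\rangle),\qquad n=\bar t_k^2+\bar t_l^2,\qquad S=\bar t_k(\zeta_k-\bar t_k)+\bar t_l(\zeta_l-\bar t_l).$$
Under $P_0$, $S$ is normal with mean $-n$ and variance at most $(2-u)n$. Let $\gamma=\min\{1/4,(\alpha-1)/8\}$. Since $x_j/\bar t_j\to1$ uniformly,
$$(U_kU_l)^{\alpha/2}\le\exp\{(\tfrac12+2\gamma)S\}\,\mathbf 1\{S\le0\}.$$
For $\lambda=\frac12+\gamma u$,
$$\log E_0\exp(\lambda S)\le-n\Big(\frac14-\gamma^2u^2+\frac{\lambda^2u}2\Big)\le-\frac n4-\frac{nu}{16}.$$
Tilt the law of $S$ by $\exp(\lambda S)$, which keeps it normal with the same variance. The remaining factor is at most $\exp(\gamma S)\mathbf 1\{S\le0\}$.

If $u<1$, the variance is at least $n$, so the tilted mean of this factor is at most $C/\Lambda$. If $u=1$, bound the factor by 1 and use $\exp(-n/32)\le C/\Lambda$. In both cases,
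$$E_0(U_kU_l)^{\alpha/2}\le\frac C\Lambda\exp\Big(-\frac n4-\frac{nu}{32}\Big)\le C\sqrt{\bar\Phi(t_k)\bar\Phi(t_l)}\,\exp\{-c\min(|k-l|,\Lambda)^2\},\tag{36}$$
where the last step uses Lemma 3(ii).

Let $a_k\ge0$, and let $a_j$ be the largest of them. Hölder's inequality with weights $(1+|k-j|)^{-2}$ gives
$$\Big(\sum_ka_k\Big)^\alpha\le C\sum_k(1+|k-j|)^{2\alpha}a_k^\alpha\le C\sum_{k,l}(1+|k-l|)^{2\alpha}(a_ka_l)^{\alpha/2}.$$
Take $a_k=y_k^{p-1}U_k$ and use (36). The indices range over an interval of length $O(\Lambda^3)$, so the symmetric matrix
$$(1+|k-l|)^{2\alpha}\exp\{-c\min(|k-l|,\Lambda)^2\}$$
has bounded row sums. Its quadratic form at the vector with coordinates $(y_k^p\bar\Phi(t_k))^{1/2}$ is therefore at most $CN$. □

By (35) and Lemma 6, $E_0|T_\varepsilon|^p\ge cN$. This proves (9). □

### Proof of Theorem 2

Condition (6) holds for small $\varepsilon$. Since $\psi_\nu\asymp(\varepsilon\Lambda)^\kappa$,
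$$\psi_\nu^p\,\bar\Phi(t_\nu)\asymp\varepsilon^{p\kappa^*}\Lambda^{-3}w_\varepsilon(s).$$
Divide $[s_*,q]$ into intervals $J$ of length between $C_3/\ell$ and $2C_3/\ell$, with $C_3$ a large constant. On each $J$ the function $w_\varepsilon$ varies by a bounded factor. By (14) and continuity of $\psi_\nu$, each set $J\times[L_*,L^*]$ meets a number of cells of order $\Lambda$, and each cell meets at most two such sets. Hence
$$N_\varepsilon(\psi)\asymp\varepsilon^{p\kappa^*}\int_{s_*}^qw_\varepsilon(s)\,ds,$$
and Theorem 1 applies. □

### Proof of Theorem 3

For $B=B_q$ and $\psi=\psi(2)$, the last display gives $N_\varepsilon(\psi)\asymp\varepsilon^{p\kappa^*}$. For $B=\{\nu\}$ and $\psi=\psi(-1)$, the single term in (7) has the same order. We treat both cases together.

For fixed $u>0$, let $\psi^u$ be obtained by replacing $t_\nu$ with $t_\nu-u/\Lambda$. By Lemma 1, for small $\varepsilon$,
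$$1-Cu/\ell\le(\psi_\nu^u/\psi_\nu)^p\le1-cu/\ell .$$
Each $\nu$ therefore moves at most to an adjacent cell, and
$$c\exp(cu)\,\varepsilon^{p\kappa^*}\le N_\varepsilon(\psi^u)\le C\exp(Cu)\,\varepsilon^{p\kappa^*},$$
with constants independent of $u$.

Let $A$ be large. If $u$ is a small multiple of $\log A$, then by (8) the estimator constructed for $\psi^u$ belongs to $\mathcal T_A$. This gives the upper bound. If $u$ is a large multiple of $\log A$, then by (9) every estimator in $\mathcal T_A$ has $\mathcal R_\nu>(\psi_\nu^u)^p$ for some $\nu\in B$. This gives the lower bound. □
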